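# Finding Any Compressing Sequential Pattern Is NP-Hard, with a Sharp Threshold for Timestamped Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Lam, Mörchen, Fradkin and Calders score a sequential pattern by the number of bits it saves in an encoding with ideal codeword lengths and Elias-coded gaps. They showed that a constant-factor approximation of the best pattern would give one for maximum edge biclique. We show that, for the same encoding, no approximation ratio at all is achievable in polynomial time unless P = NP. We also determine how large the saving can be while the problem stays NP-hard.

Let $N$ be the number of events plus the alphabet size, and let $\tau=(\log_2 e)/e\approx0.5307$. For timestamped sequences over an unbounded alphabet and every fixed $\varepsilon>0$, it is NP-hard to distinguish databases in which one pattern saves $(\tau-\varepsilon)N$ bits from those in which every single pattern lengthens the description. In contrast, if a pattern saves $(\tau+\varepsilon)N$ bits, then a compressing pattern can be found in quasi-polynomial time. For binary sequences with consecutive timestamps, it is NP-hard to distinguish a saving of $N^{1-\varepsilon}$ bits by one pattern from no saving by any dictionary.

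## 1 Introduction

Compression is a standard way to select a few informative patterns from a sequence database. Under the Minimum Description Length (MDL) principle, a pattern is worth reporting if it shortens the description of the data by more than it costs to store. Practical miners search for such patterns greedily and stop when they find no further one. It is natural to ask how much compression they may have missed.

Lam et al. [1] gave a first answer for the encoding behind their GoKrimp algorithm. Their main theorem excludes a constant-factor approximation of the most compressing pattern, provided that maximum edge biclique has none. This leaves room for weaker guarantees, such as a polynomial ratio, a small additive error, or finding *some* compressing pattern whenever a very good one exists.

We settle these questions for the same encoding. With $N$ and $\tau$ as above and any fixed $\varepsilon>0$, our contributions are the following.

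1. It is NP-hard to find a pattern that saves anything, even when some pattern saves $(\tau-\varepsilon)N$ bits and this is a constant fraction of the uncompressed length (Theorem 1). The instances use a growing alphabet and polynomially bounded, non-consecutive timestamps.

2. For databases of ordinary binary strings, it is NP-hard to find a dictionary of any size that saves anything, even when a single pattern saves $N^{1-\varepsilon}$ bits (Theorem 2).

3. Unless P = NP, neither the best pattern nor the best dictionary can be approximated within any ratio of the saving. For timestamped data, the shortest description with at most one pattern has no polynomial-time approximation scheme (Corollary 1).

4. If some pattern saves $(\tau+\varepsilon)N$ bits, a compressing pattern can be found in quasi-polynomial time (Theorem 3). The constant in Theorem 1 is therefore optimal, unless all of NP can be solved in quasi-polynomial time.

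## 2 Related work

Earlier work falls into three groups: MDL-based miners, hardness results for compression, and techniques that we borrow.

Krimp [2] selects itemsets by compression. For sequences, SQS [3] and GoKrimp [1] follow this approach with encodings that penalize gaps. Galbrun [4] surveys the area.

The closest hardness result is Theorem 1 of [1]. Its proof relates the saving of a pattern to the area of a tile, and so transfers approximation ratios to maximum edge biclique. The biclique hardness cited there [5] assumes that SAT has no randomized subexponential algorithms. Manurangsi [6] later obtained the factor $n^{1-\varepsilon}$ for bicliques, assuming the Small Set Expansion Hypothesis and NP $\not\subseteq$ BPP. Since the biclique problem has a trivial polynomial ratio, transferring ratios from it cannot exclude all ratios. Our reductions do not use bicliques.

Kastreva et al. [7] recently proved near-linear inapproximability of the encoded length for binary tokenisation. That problem has contiguous tokens and a vocabulary budget, and it charges neither for gaps nor for the dictionary.

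Padding a database in order to control codeword lengths already appears in [1]. Using local satisfying assignments as labels comes from Feige et al. [8]. Enforcing constraints by the order of symbols, each appearing at most twice per string, comes from reductions for longest common subsequence [9, 10]. One case of our algorithm uses the shifting technique of Hochbaum and Maass [11].

## 3 Preliminaries

A *sequence* is a list of events. Each event has a symbol from an alphabet $\Sigma$ and an integer timestamp, and the timestamps strictly increase. A *database* $\mathfrak S$ is a list of sequences. It is *plain* if every sequence has timestamps $1,2,3,\dots$. The *size* $N$ of $\mathfrak S$ is its number of events plus $|\Sigma|$.

A *pattern* is a word $w=w_1\cdots w_k$ with $k\ge2$. We write $|w|_a$ for the number of times $a$ appears in $w$. An *occurrence* of $w$ is a subsequence of one sequence that spells $w$. Its *gaps* are the $k-1$ differences between consecutive timestamps, as in Example 9 of [1]. Logarithms are to base 2.

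We use the NP-hardness of unweighted Max-Cut [12] and the following form of the PCP theorem.

**Fact 1 (Feige [13]).** *There is a constant $\kappa>0$ with the following property. Consider 3-CNF formulas in which each clause has three distinct variables and each variable lies in exactly five clauses. It is NP-hard to distinguish satisfiable formulas from those in which every assignment satisfies at most a $1-\kappa$ fraction of the clauses.*

We call formulas of the second kind *far from satisfiable*.

## 4 Data Encoding Scheme

### 4.1 Description length

We recall the encoding of [1]. An *encoding* $C$ consists of a set of patterns and $u_w\ge1$ occurrences of each pattern $w$. All these occurrences are pairwise disjoint, but they may interleave. The other events are written as singletons. Unused patterns only lengthen a description, so we disregard them.

The dictionary lists each symbol once, and then spells each pattern followed by its codeword. Let $f_0(a)$ be one plus the number of events with symbol $a$, so that $\sum_af_0(a)=N$. The *usages* in $C$ are

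$$f(w)=u_w+1,\qquad f(a)=f_0(a)-d_a,\qquad\text{where } d_a=\sum_w(u_w-1)|w|_a .$$

Let $F$ be the sum of all usages. A gap $n$ costs $E(n)=2\lfloor\log n\rfloor+1$ bits, the length of its Elias code. Let $g_w$ be the total gap cost of the chosen occurrences of $w$. Equation (4.2) of [1] defines the description length as

$$L(C)=\sum_a f(a)\log\frac F{f(a)}+\sum_w\Big(f(w)\log\frac F{f(w)}+g_w\Big).\tag{4.1}$$

The encoding without patterns has length $L_0=\sum_af_0(a)c_a$, where $c_a=\log(N/f_0(a))$ is the *price* of $a$. We put $c(w)=\sum_ic_{w_i}$.

### 4.2 Bounds on the compression benefit

The *benefit* of $C$ is $B(C)=L_0-L(C)$. Define

$$Y(C)=\sum_w\Big((u_w-1)c(w)-g_w-(u_w+1)\log\frac N{u_w+1}\Big).$$

Substituting $L_0=\sum_ad_ac_a+\sum_af(a)c_a$ into the definition of $B(C)$ gives

$$B(C)=Y(C)+F\log\frac NF+\sum_af(a)\log\frac{f(a)}{f_0(a)}.\tag{4.2}$$

Thus $Y$ measures the saving at the original prices, and the other two terms account for the change in codeword lengths. Put $\beta_a=(d_a/f_0(a))\log e$, so that $0\le\beta_a\le\log e$.

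**Lemma 1.** *Every encoding satisfies*

$$B(C)\le Y(C)+\tau N,\tag{4.3}$$

$$B(C)\le\sum_w\Big((u_w-1)\sum_i(c_{w_i}+\beta_{w_i})-g_w-(u_w+1)\log\frac{eN}{u_w+1}\Big).\tag{4.4}$$

*If $C$ has a single pattern $P$, with $u$ occurrences of total gap cost $g$, and $(u-1)|P|\ge u+1$, then*

$$B(C)\ge(u-1)c(P)-g-(u+1)\log\frac{eN}{u+1}.\tag{4.5}$$

*Proof.* The last sum in (4.2) is nonpositive, and $x\log(1/x)$ has maximum $\tau$, attained at $x=1/e$. This gives (4.3).

From $\ln x\le x-1$ we get

$$F\ln\frac NF\le N-F=\sum_ad_a-\sum_wf(w),\qquad f(a)\ln\frac{f(a)}{f_0(a)}\le-d_a+\frac{d_a^2}{f_0(a)}.$$

Hence $B\le Y-\sum_wf(w)\log e+\sum_ad_a\beta_a$, which is (4.4).

The hypothesis of (4.5) says that $F\le N$. Let $F'=F-u-1$. By the log-sum inequality, the last sum in (4.2) is at least $F'\log(F'/N)$. Therefore

$$B-Y\ge(u+1)\log\frac NF-F'\log\frac F{F'}\ge-(u+1)\log e.\qquad\square$$

## 5 Problem Definition

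**Definition 1 (Most Compressing Pattern).** *Given a database, find an encoding of maximum benefit among those with at most one pattern.*

**Definition 2 (Compressing Sequences Problem).** *Given a database, find an encoding of maximum benefit.*

These are the problems of Theorems 1 and 2 of [1], respectively. An encoding *compresses* if its benefit is positive. This can be tested exactly in polynomial time, because by (4.1) the number $2^{L(C)}$ is rational and has polynomial bit length.

## 6 Complexity Analysis

Our main result is the following.

**Theorem 1.** *For every fixed $\varepsilon\in(0,\tau)$, it is NP-hard to distinguish between the following two cases for a timestamped database of size $N$ over an unbounded alphabet:*

- *some encoding with one pattern has benefit at least $(\tau-\varepsilon)N$;*
- *every encoding with one pattern has negative benefit.*

*This holds even when the timestamps are polynomially bounded, $|\Sigma|=o(N)$ and $L_0=O(N)$.*

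The reduction makes gap costs almost cancel prices, so a pattern can gain only through the term $F\log(N/F)$ in (4.2). For a satisfiable formula, one pattern covers almost everything except a padding symbol of frequency about $1/e$. The padding then becomes nearly free, which saves about $\tau N$ bits. For a formula far from satisfiable, no pattern can cover much of the data cheaply.

### 6.1 Matching a word to rows of sets

A *row* is a list of *cells*, each a subset of a label set $\Gamma$. A word over $\Gamma$ *fits* a row if its letters can be assigned, in order, to weakly increasing cells that contain them. It *fits strictly* if the cells can be taken strictly increasing.

**Lemma 2.** *For every $\delta\in(0,1)$ there is a constant $\Delta$ such that a formula as in Fact 1, with $\nu$ variables, can be turned in polynomial time into $m\ge\nu$ rows of $n$ cells each, with these properties.*

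1. *Each cell has at most $\Delta$ labels. Each label lies in one or two cells of each row.*
2. *If the formula is satisfiable, some word of length at least $(1-\delta)n$ fits every row strictly.*
3. *If the formula is far from satisfiable, then for every word $w$, at most $\delta mn$ cells both contain a letter of $w$ and lie in a row that $w$ fits.*

*Proof.* Choose integer constants $r,Q,t$ with

$$(1-\kappa)^r\le\delta/8,\qquad Q\ge1/\delta,\qquad\Big(1-\frac\delta{48r}\Big)^{\delta t/4}\le\delta.$$

A *question* is an $r$-tuple of clauses. Number the questions $1,\dots,M$. An *answer* to a question is an assignment to its variables that satisfies its clauses. A *slot* is a triple $(s,q,j)$ consisting of a *segment* $s\le t$, a *round* $q\le Q$ and a question $j\le M$. A label is a slot together with an answer $\alpha$ to its question.

There is one row for each $t$-tuple $((v_1,\omega_1),\dots,(v_t,\omega_t))$ of variable–bit pairs, so $m=(2\nu)^t$. A row has $t$ consecutive segments of $(Q+1)M$ cells each. Within segment $s$, the label $(s,q,j,\alpha)$ is put

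- in the *early* cell $(q-1)M+j$, unless $\alpha$ assigns $\omega_s$ to $v_s$;
- in the *late* cell $qM+j$, unless $\alpha$ assigns $1-\omega_s$ to $v_s$.

Property 1 holds with $\Delta=2\cdot7^r$.

For property 2, let $x$ be a satisfying assignment. List all slots in lexicographic order, each with the answer given by $x$. In segment $s$ of a row, use the late cells if $x(v_s)=\omega_s$, and the early cells otherwise. The word has length $tQM\ge(1-\delta)n$.

For property 3, let $Z$ be the set of slots of the letters of $w$. In each row, at most $2|Z|$ cells contain a letter of $w$. We may therefore assume $|Z|>\delta tQM/2$. Then at least $\delta t/4$ segments have at least $\delta QM/4$ slots in $Z$. Each such segment $s$ has a round $q$ with at least $\delta M/4$ slots in $Z$.

Fix such $s$ and $q$. Let $V$ be the set of variables that receive both values from letters of $w$ in this segment and round. There are $5\nu/3$ clauses, so at most a $3r|V|/\nu$ fraction of the questions involve $V$. Among the questions $j$ with $(s,q,j)\in Z$, those avoiding $V$ are all satisfied by one assignment, so there are at most $\delta M/8$ of them. It follows that $|V|\ge\delta\nu/(24r)$.

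For $v\in V$, take two letters of $w$ from this segment and round that disagree on $v$. Let $\omega$ be the value given by the earlier one. In a row with $(v_s,\omega_s)=(v,\omega)$, the earlier letter lies only in a cell numbered above $qM$. The later letter lies only in a cell numbered at most $qM$. So $w$ does not fit that row.

Thus, in each of at least $\delta t/4$ segments, at least a $\delta/(48r)$ fraction of the choices of $(v_s,\omega_s)$ prevent a fit. These choices are independent in a uniformly random row. Hence $w$ fits at most $\delta m$ rows. $\square$

### 6.2 The reduction

Fix a rational $\eta\in(0,1/10)$, small in terms of $\varepsilon$, and apply Lemma 2 with $\delta=\eta/36$. By the prime number theorem, there are an odd integer $\lambda$ and a prime $\sigma>1+180/\eta$ with

$$(1-\eta)(1-1/e)\le\sigma/2^\lambda\le1-1/e.$$

Put $\rho=2^{(\lambda-1)/2}$, so that $E(\rho)=\lambda$ and $E(2\rho)=\lambda+2$. All these numbers are constants. Asymptotic notation refers to $\nu\to\infty$, and we may assume $\nu$ large by taking disjoint copies of the formula. Set

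$$K=\sigma\lceil\log\nu\rceil,\qquad H=(\sigma-1)mn|\Gamma|,\qquad W=32^KH,\qquad J=mn(W+H).$$

These numbers are polynomially bounded in $\nu$.

**Symbols.** The alphabet consists of the *carriers*, which are the residues modulo $\sigma$; the *keys* $(y,i)$ for $y\in\Gamma$ and $1\le i\le W$; and a padding symbol $\bot$.

**Blocks.** Number the labels $1,\dots,|\Gamma|$, and number the cells of all rows together $1,\dots,mn$. Replace each cell by $W+H$ *blocks*, giving $J$ blocks in all. For each label $y$ in cell $b$ and each $i\le W$, put the key $(y,i)$ in block number $i+(\sigma-1)by$ of that cell.

Block $j$ of a cell has the *type* $p\in\{1,\dots,\sigma-1\}$ with $p\equiv j\pmod{\sigma-1}$. The block lists its at most $\Delta$ keys, followed by the *run* of carriers $p,2p,\dots,Kp$ modulo $\sigma$. We record three properties.

- All types are equally frequent, and each run contains each carrier $K/\sigma$ times.
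- The type of a block containing $(y,i)$ depends only on $i$.
- Two distinct keys share at most one block of the database. Indeed, if $(y,i)$ and $(y',i')$ share a block of cell $b$, then $(\sigma-1)b(y-y')=i'-i$. This forces $y\ne y'$ and determines $b$.

**Padding.** Each row becomes one sequence, the concatenation of its blocks. Add one-event sequences $\bot$ until the size is

$$N=\big\lfloor(1-\eta)2^\lambda(JK/\sigma+1)\big\rfloor.$$

Then $N=\Theta(JK)$ and $\log N=O(K)$. The keys contribute at most $2\Delta J=o(N)$ to $\sum_af_0(a)$. Up to $o(1)$, the carriers contribute a fraction between $1-1/e$ and $(1-1/e)/(1-\eta)$. So the padding is possible, and $f_0(\bot)=(1/e+O(\eta))N$ with an absolute implied constant. Every carrier has the same price $c_*$, where

$$\lambda-2\eta\le c_*\le\lambda-\eta.\tag{6.1}$$

**Timestamps.** Let $T$ be the power of two with $\log(N/m)+2\le E(T)<\log(N/m)+4$. Consecutive events in a block are $\rho$ apart. Each later block of a sequence starts $T$ after the previous block ends. Every key appears between $m$ and $2m$ times, and $N/m\ge W\ge32^K$. Hence, for large $\nu$,

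$$E(T)-6\le c_a\le E(T)-2\ \text{ for every key }a,\qquad E(T)\ge\lambda+4K.\tag{6.2}$$

The construction takes polynomial time, the timestamps are polynomially bounded, and $|\Sigma|=o(N)$. The carriers and $\bot$ have constant prices, and the keys contribute $O(J\log N)=O(N)$ to $L_0$. So $L_0=O(N)$. Theorem 1 now follows from Fact 1 and the next two lemmas.

**Lemma 3.** *If $\eta$ is small enough and the formula is satisfiable, some encoding with one pattern has benefit at least $(\tau-\varepsilon)N$.*

*Proof.* Take the word from property 2 of Lemma 2. Replace each letter $y$ by the keys $(y,1),\dots,(y,W)$, each followed by the run of its type. Call the result $P$. The strict fits give one occurrence of $P$ in each of the $m$ long sequences. Their gaps are of four kinds.

- A gap within a run costs $\lambda\le c_*+2\eta$.
- A gap from a key to the start of its run costs $O(1)$. There are at most $J$ of these.
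- A gap leading to a key $(y,i)$ with $i\ge2$ lies between $T$ and $T+\Delta\rho<2T$. It costs at most the price of that key plus 6. There are at most $J$ of these.
- A gap leading to a key $(y,1)$ costs $O(\log N)$. There are at most $mn$ of these.

So the total gap cost is at most $m\,c(P)+2\eta N+o(N)$. Also $c(P)\le L_0/m=o(N)$ and $(m+1)\log N=o(N)$. Hence $Y\ge-2\eta N-o(N)$.

The occurrences cover the runs of at least $(1-\delta)mnW=(1-\delta-o(1))J$ blocks. Since $m\to\infty$, every carrier has $f(a)\le\eta f_0(a)$. It follows that $F=(1/e+O(\eta))N$, and so $F\log(N/F)\ge(\tau-O(\eta))N$.

In the last sum of (4.2), the symbol $\bot$ contributes zero. The carriers contribute at least $-N\eta\log(1/\eta)$. Each key $a$ contributes at least $-f_0(a)$, for a total of $-o(N)$. Therefore

$$B\ge\big(\tau-O(\eta\log(1/\eta))-o(1)\big)N,$$

with an absolute constant in the $O(\cdot)$. $\square$

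**Lemma 4.** *If the formula is far from satisfiable, every encoding with one pattern has negative benefit.*

*Proof.* Let the pattern be $P=P_1\cdots P_k$, with $u$ chosen occurrences. It cannot contain $\bot$. For $i\ge2$, let $g_i$ be the total cost of the $u$ gaps leading to $P_i$.

Since $f_0(P_1)\ge u+1$, we have $\log(eN/(u+1))\ge c_{P_1}+\log e$. So (4.4) gives

$$B<\sum_{i=2}^k\big((u-1)(c_{P_i}+\beta_{P_i})-g_i\big).\tag{6.3}$$

Suppose $P_i$ is a key. An occurrence can match $P_{i-1}$ and $P_i$ in the same block only if $P_{i-1}$ is another key. At most one block contains both, so at most one occurrence does this. Hence $g_i\ge(u-1)E(T)$, and by (6.2) the $i$-th term is nonpositive.

Call a covered carrier event a *step* if it is not the first event of its occurrence. Its *excess* is the cost of the gap leading to it, minus $\lambda$. Every gap is at least $\rho$, so excesses are nonnegative. Let $D_a$ be the number of steps with symbol $a$. By (6.1) and (6.3),

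$$B<\sum_{a\text{ carrier}}D_a(\beta_a-\eta)-(\text{total excess}).\tag{6.4}$$

*Claim. There is a set $\mathcal X$ of at most $\eta J/18$ blocks such that the total excess is at least $9/5$ times the number of steps outside $\mathcal X$.*

A *visit* is a nonempty intersection of an occurrence with a block. A visit has at most $K$ steps. If a visit begins with a carrier and is not the first visit of its occurrence, then its first step has excess at least $4K$, by (6.2).

Suppose first that $P$ contains a key. Then $u\le2m$. Let $\mathcal X$ consist of the blocks in which a key is covered, together with the first block of each occurrence. The labels of the keys of $P$ form a word that fits every row containing an occurrence. By property 3 of Lemma 2,

$$|\mathcal X|\le\delta J+2m\le\eta J/18.$$

Every visit outside $\mathcal X$ has excess at least $4K$, so the claim holds in this case.

Suppose next that $P$ contains only carriers. Call a type $p$ *heavy* if $P_i-P_{i-1}\equiv p\pmod\sigma$ for more than a tenth of the indices $i\in\{2,\dots,k\}$. Let $\mathcal X$ consist of the blocks of heavy type, so that $|\mathcal X|\le10J/(\sigma-1)\le\eta J/18$.

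An occurrence with $v\ge2$ visits has at most $vK$ steps and excess at least $4K(v-1)\ge2vK$. Now consider an occurrence inside one block outside $\mathcal X$. Adjacent carriers of that block differ by its type. So at least nine tenths of the steps of the occurrence skip an event, and each of these has excess at least 2. Occurrences inside a single block of $\mathcal X$ have no steps outside $\mathcal X$. This proves the claim.

Let $X_a\le D_a$ be the number of steps with symbol $a$ inside $\mathcal X$. Each block contains $K/\sigma$ copies of $a$, so $X_a\le\eta f_0(a)/18$. By (6.4) and the claim,

$$B<\sum_{a\text{ carrier}}\Big(D_a(\beta_a-\eta)-\tfrac95(D_a-X_a)\Big).$$

If $D_a\ge6X_a$, the term of $a$ is at most $D_a(\log e-3/2)\le0$. Otherwise $0<D_a<6X_a$. Then $a$ appears in $P$ at an index $i\ge2$, so

$$d_a\le u|P|_a\le2D_a<\tfrac23\eta f_0(a).$$

This gives $\beta_a<\eta$, and the term is again nonpositive. Hence $B<0$. $\square$

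### 6.3 Binary strings and arbitrary dictionaries

The next theorem has a smaller gap. In return, it needs only two symbols and consecutive timestamps, and its negative case covers all dictionaries.

**Theorem 2.** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish between the following two cases for a plain database of size $N$ over $\{0,1\}$:*

- *some encoding with one pattern has benefit at least $N^{1-\varepsilon}$;*
- *every encoding with one or more patterns has negative benefit.*

We reduce from Max-Cut, and choose all parameters afresh. Let the graph have $\nu$ vertices and $\mu\ge1$ edges, and let the target cut size be $\theta_0\in\{1,\dots,\mu\}$.

A *template* is an element of $\{0,1,*\}^\nu$. A vector $x\in\{0,1\}^\nu$ *agrees* with a template if the two coincide outside the stars. For each edge, take the two templates that give its endpoints opposite values and have stars elsewhere. Add $6\mu$ all-star templates. Put $m=8\mu$ and $\theta=6\mu+\theta_0$, so that $m\le4\theta/3$ and $\theta\ge7$. The target cut exists exactly when some $x$ agrees with at least $\theta$ of the $m$ templates.

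Let $h$ be the least power of two with $h\ge1000\nu\theta$, and put $\lambda=E(4h)=2\log h+5$. Each template becomes a binary string that begins and ends with 1. The distances between its consecutive ones are: first $1$, then one *gadget* for each entry of the template, and finally $1$.

| Entry | Distances in the gadget |
|---|---|
| $0$ | $4h,\ 4h,\ 10h$ |
| $*$ | $4h,\ 4h,\ 5h,\ 10h$ |
| $1$ | $4h,\ 4h,\ 5h,\ 12h$ |

Each string has length at most $\ell=26h\nu\le h^2/32$. Choose an integer $A$ with

$$\frac1{3\theta}\le2\lambda-2-\log\frac{eA}\theta\le\frac2{3\theta}.\tag{6.5}$$

The real solutions form an interval above $64\theta h^4$ whose endpoints have ratio $2^{1/(3\theta)}$. So such an integer exists and can be computed in polynomial time.

Put $R=(2^\lambda A)^{\lceil2/\varepsilon\rceil}$. The database consists of $R$ copies of each string, together with enough one-event sequences to make

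$$f_0(1)=RA,\qquad N=2^\lambda RA.$$

This is possible because the copies contain at most $Rm\ell\le R\theta h^2/24$ events. The size $N$ is polynomial in the size of the graph.

We have $c_1=\lambda$ and $c_0=-\log(1-2^{-\lambda})\le1/(16h^2)$. In every encoding, $\beta_0,\beta_1\le2m\ell/A\le1/(16h^2)$. So every pattern $w$ that has an occurrence satisfies

$$\sum_i(c_{w_i}+\beta_{w_i})\le\lambda|w|_1+\frac\ell{8h^2}\le\lambda|w|_1+\frac1{10\theta}.\tag{6.6}$$

The proof has three lemmas. The first describes what a pattern gains by matching zeros between two ones.

**Lemma 5.** *Write $n\ge32$ as a sum of positive integers $n_i$. Then $\sum_iE(n_i)\ge E(n)-1$. If $n$ is a power of two, this bound is attained, and only with exactly two parts. If $n$ is even and not a power of two, the minimum is $E(n)$, attained only with one part.*

*Proof.* Merging two parts $a\ge b\ge2$ strictly lowers the cost, since $E(a+b)\le E(a)+2$ and $E(b)\ge3$. So a minimizer has some number $y$ of parts equal to 1, and at most one other part. Let $2^j\le n<2^{j+1}$.

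If $y\le n-2^j$, the cost is $E(n)+y$. If $n-2^j<y\le n/2$, it is $E(n)+y-2$. If $y>n/2$, it exceeds $n/2\ge E(n)+1$. All three statements follow. $\square$

The *score* of an occurrence of $w$ is $\lambda|w|_1$ minus its gap cost. Its *deficit* is $3\lambda-2$ minus its score, which is an integer. An occurrence is *full* if it matches the first two and the last two ones of its string. For $x\in\{0,1\}^\nu$, define

$$w(x)=11\,(0101\,1^{1+x_1})\cdots(0101\,1^{1+x_\nu})\,1 .$$

Distinct vectors give distinct words.

**Lemma 6.** *An occurrence that is not full has deficit at least $\lambda-4$. A full occurrence has nonnegative deficit. The words having an occurrence of deficit zero in the string of a template are exactly the words $w(x)$ with $x$ agreeing with that template.*

*Proof.* A *hop* is the part of an occurrence between two consecutive matched ones. Its *profit* is $\lambda$ minus its gap cost. The score of an occurrence is at most $\lambda$ plus the sum of its profits, with equality for full occurrences.

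Let $n\ge4h$ be a multiple of $h$. Put $\pi(n)=\lambda-E(n)+1$ if $n$ is a power of two, and $\pi(n)=\lambda-E(n)$ otherwise. By Lemma 5, a hop over distance $n$ has profit at most $\pi(n)$. Equality requires exactly one matched zero in the first case, and none in the second. In particular,

$$\pi(4h)=1,\qquad\pi(5h)=0,\qquad\pi(10h)=\pi(12h)=\pi(15h)=-2.$$

Call all ones of a string *inner*, except the first and the last. Define a potential $\Phi$ on the inner ones. It starts at 0 and changes by $\pi(n)$ across each distance $n$ of a gadget. Thus it takes the values $0,1,2,0$ or $0,1,2,2,0$ along a gadget.

We claim that a hop between inner ones has profit at most the change in $\Phi$. We also claim that equality is possible only for consecutive ones, or for the hop across $5h+10h$ in a star gadget.

For consecutive ones the bound holds by definition. Any other hop has $n\ge8h$, so its profit is at most $-1$. This gives strict inequality unless $\Phi$ decreases. If $n\ge16h$, the profit is at most $-3$, and the inequality is again strict. In the remaining cases the hop crosses exactly two distances: $10h$, and an adjacent $4h$ or $5h$. Its profit is then at most $-2$. With $4h$, the potential drops by 1. With $5h$, we are in a star gadget and it drops by 2. This proves both claims.

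So the hops between inner ones have total profit at most 2, and at most 0 in a full occurrence. A hop touching the first or last one has profit $\lambda-1$ if its distance is 1. Otherwise its distance is at least $4h$, and its profit is at most 1 by Lemma 5.

An occurrence that is not full has at most one hop of distance 1. Its score is therefore at most $\lambda+(\lambda-1)+1+2$, and its deficit is at least $\lambda-4$.

A full occurrence has score at most $3\lambda-2$, with equality exactly when every inner hop is tight. Tightness means that each distance $4h$ is read as $01$, and that the rest of a gadget is read as $1$ for entry $0$, as $11$ for entry $1$, and as either for a star. All these readings are attainable, by matching the first zero in each distance $4h$. They are exactly the stated words $w(x)$. $\square$

**Lemma 7.** *If $x$ agrees with at least $\theta$ templates, some encoding with the single pattern $w(x)$ has benefit at least $N^{1-\varepsilon}$. An encoding that has at least one pattern, but no pattern $w(x)$ for such an $x$, has negative benefit.*

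*Proof.* For the first statement, take $u=R\theta$ occurrences of $w(x)$ of deficit zero. By (6.5), $\log(eN/u)\le3\lambda-2-1/(3\theta)$. So (4.5) gives

$$B\ge u(3\lambda-2)-\lambda\ell-(u+1)\log\frac{eN}u\ge\frac R3-\lambda(\ell+3)\ge\frac R4.$$

Since $N^\varepsilon\ge(2^\lambda A)^2$, this is at least $N^{1-\varepsilon}$.

For the second statement, we show that every summand of (4.4) is negative. Fix a pattern $w$ with $u$ occurrences of total deficit $D$, and put $\varphi(z)=z\log(z/(R\theta))$, with $\varphi(0)=0$. The function $z\log(eN/z)$ increases for $z\le N$. Together with (6.5) and (6.6), this bounds the summand of $w$ by

$$\varphi(u)-D+u\Big(\frac2{3\theta}+\frac1{10\theta}\Big).$$

It is therefore enough to prove

$$\varphi(u)-D\le-u/\theta.\tag{6.7}$$

We have $u\le Rm\ell$, and on this range $\varphi'\le\log(eh^2/24)\le\lambda-8$. By Lemma 6, adding an occurrence that is not full lowers the left side of (6.7) by at least 4. So we may assume that all occurrences are full. Each then contains the first event of its string, and hence $u\le Rm\le4R\theta/3$.

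If $w$ is not of the form $w(x)$, every deficit is at least 1. Then (6.7) follows from $\log(4/3)-1<-1/2$.

Otherwise $w=w(x)$, where $x$ agrees with at most $\theta-1$ templates. Every gap cost is odd, so all occurrences of $w$ have deficits of the same parity. This parity is even, because $w$ has an occurrence of deficit zero in the all-star string. With $y=u/R$, we get $D\ge2R\max(0,y-\theta+1)$.

If $y\le\theta$, then $\log(y/\theta)\le-(\theta-y)/\theta$, and so

$$\frac{\varphi(u)-D}R\le-\frac y\theta(\theta-y)-\frac y\theta(y-\theta+1)=-\frac y\theta.$$

If $\theta<y\le4\theta/3$, then $y\log(y/\theta)\le\frac43(y-\theta)\log e\le2(y-\theta)$. So $(\varphi(u)-D)/R\le-2\le-y/\theta$. This proves (6.7). $\square$

Lemma 7 proves Theorem 2. It also shows that even naming the patterns of a compressing dictionary, without their occurrences, is NP-hard, since one of them spells a cut of the target size.

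### 6.4 Consequences for approximation

**Corollary 1.** *Unless P = NP, no polynomial-time algorithm achieves any of the following.*

1. *A finite approximation ratio for the benefit in Definition 1 or Definition 2, even if the ratio may depend on the input and the database is plain and binary.*
2. *An additive error of at most $(\tau-\varepsilon)N$ for Definition 1 on timestamped databases, for any fixed $\varepsilon\in(0,\tau)$.*
3. *A ratio $1+\xi$ for the shortest description with at most one pattern on timestamped databases, where $\xi>0$ is an absolute constant.*

*Proof.* Each such algorithm would return a compressing encoding in the first case of one of our theorems. It cannot do so in the second case, and we can test which has happened.

For item 1, use Theorem 2. For item 2, use Theorem 1 with $\varepsilon/2$. For item 3, use Theorem 1 with $\varepsilon=\tau/2$. There $L_0=O(N)$, so in the first case the optimum is at most $(1-\Omega(1))L_0$. $\square$

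## 7 Algorithms

We now show that the constant $\tau$ in Theorem 1 cannot be raised, unless NP has quasi-polynomial algorithms. By (4.3), any benefit beyond $\tau N$ must come from $Y$. Enough of such a gain survives when we pass to a short piece of the pattern or to an easily found set of occurrences.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. Given a database in which some encoding with one pattern has benefit at least $(\tau+\varepsilon)N$, one can find a compressing encoding with one pattern deterministically, in time $N^{O(\log^2N)}$ times a polynomial in the input length.*

*Proof.* Databases of bounded size are solved exhaustively, so let $N$ be large. Put $q=\lceil8\log(eN)/\varepsilon\rceil$. Choose a constant $\alpha\in(0,1)$ such that $\varepsilon z\ge\log(2ez)+2$ for all $z\ge1/\alpha$. A further constant $s$ is fixed in Case 3 below. The algorithm returns the best encoding found by three searches.

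1. Try every encoding with one pattern of length at most $2q$ and at most $q$ occurrences.
2. For each pattern shorter than $q$, repeatedly take an occurrence of least gap cost that is disjoint from those already taken. Try every prefix of this list.
3. For each pattern shorter than $q$, consider each of the $s$ partitions of the integers into intervals of length $s$. For each number of occurrences, find a cheapest disjoint family in which no occurrence crosses an interval boundary.

In the third search, an interval contains at most $s$ events of a sequence. So the least cost for each number of occurrences in it can be found exhaustively. These tables are then combined by dynamic programming over all sequences and nonempty intervals. The three searches take $N^{O(q^2)}$ polynomial-time operations.

Let the promised encoding have a pattern $P$ of length $k$, with $u$ occurrences of total gap cost $g$. Then $uk\le N$, and (4.3) gives

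$$(u-1)c(P)-g\ge\varepsilon N+(u+1)\log\frac N{u+1}\ge\varepsilon N.\tag{7.1}$$

In particular, $u\ge2$.

*Case 1: $k\ge q$.* Cut $P$ into pieces of lengths between $q$ and $2q$. Each piece inherits $u$ disjoint occurrences, and the gap costs of all pieces sum to at most $g$. By (7.1), some piece $P'$, with total gap cost $g'$, satisfies

$$(u-1)c(P')-g'\ge\varepsilon u|P'|.$$

Keep its $u'=\min(u,q)$ cheapest occurrences, and let their total cost be $g''$. We claim that

$$(u'-1)c(P')-g''\ge\tfrac78\varepsilon u'|P'|\ge7u'\log(eN).$$

This is immediate if $u'=u$. If $u'=q$, it follows from $g''\le qg'/u$ and $c(P')\le|P'|\log N\le\varepsilon q|P'|/8$. By (4.5), this encoding compresses, and the first search tries it.

*Case 2: $k<q$ and $u\le\alpha N$.* By (7.1), $u\ge\varepsilon N/(q\log N)$. Put $u'=\lfloor u/k\rfloor\ge u/(2k)$.

Each greedy choice in the second search meets at most $k$ of the promised occurrences. So for $j\le u'$, the $j$-th choice exists and costs no more than the $((j-1)k+1)$-th cheapest promised occurrence. The first $u'$ choices therefore have mean cost at most $g/u$.

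Put $z=N/u$, so that $z\ge k$ and $z\ge1/\alpha$. By (7.1), $c(P)-g/u\ge\varepsilon z+\log z-1$. Also $\log(eN/u')\le\log z+\log(2ez)$. By (4.5), the first $u'$ choices have benefit at least

$$u'\big(\varepsilon z-1-\log(2ez)\big)-c(P)-\log(eN)\ge u'-(q+1)\log(eN).$$

This is positive for large $N$, because $u'\ge\varepsilon N/(2q^2\log N)$.

*Case 3: $k<q$ and $u>\alpha N$.* Now $k<1/\alpha$, and each symbol of $P$ has price at most $\log(1/\alpha)$. By (7.1), $g\le uG$ for the constant $G=\alpha^{-1}\log(1/\alpha)$. Let $\gamma\in(0,1/4)$ be a small constant, and put $s=\lceil2^{G/\gamma}/\gamma\rceil$.

At most $\gamma u$ promised occurrences cost more than $G/\gamma$. Since $n+1\le2^{E(n)}$, each of the others spans at most $2^{G/\gamma}$ time units. It therefore crosses a boundary in at most a $\gamma$ fraction of the $s$ partitions. So for some partition, at most $2\gamma u$ occurrences cross a boundary. Discard them. This does not increase the gap cost.

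With $\psi(x)=x\log x$, the part of (4.1) that does not involve gaps equals

$$N\Big(\psi(F/N)-\psi(f(P)/N)-\sum_a\psi(f(a)/N)\Big).$$

Discarding changes at most $k+2\le1/\alpha+2$ of these arguments, each by at most $2\gamma$. All arguments stay in $[0,1]$, because at least three occurrences remain. Since $\psi$ is uniformly continuous on $[0,1]$, we can choose $\gamma$, depending only on $\varepsilon$, so that the benefit falls by at most $\varepsilon N$. It thus stays positive.

For a fixed pattern and number of occurrences, the benefit depends only on the gap cost. Hence the third search finds an encoding that is at least as good. $\square$

## 8 Conclusions and future work

In the encoding of Lam et al., it is NP-hard to decide whether any pattern compresses a database, even a plain binary one. For a single pattern on timestamped data over an unbounded alphabet, the problem stays NP-hard for every promised saving rate below $(\log_2e)/e$ bits per unit of size. For every rate above it, the problem can be solved in quasi-polynomial time.

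Three questions remain open. Can the gap $N^{1-\varepsilon}$ of Theorem 2 be made linear for a single pattern over a fixed alphabet? Can the running time in Theorem 3 be made polynomial? Is there a similar threshold when the promised saving comes from a dictionary of many patterns?
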